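\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\AP}{\mathcal{A}_P}
\newcommand{\AQ}{\mathcal{A}_Q}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\convW}{\xrightarrow{\;w\;}}

\title{Weak Limits for Entropic Optimal Transport\\ with Bounded Costs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the central limit theorems of Gonz\'alez-Sanz and Hundrieser for the empirical entropic optimal transport cost, plan and conditional plan, for an arbitrary bounded measurable cost function. We split the test function into an additive part, which the marginal constraints integrate exactly, and a degenerate part, which is controlled by Taylor's formula and the Cauchy--Schwarz inequality. Conditional expectations are ratios of two unconditional ones. The argument needs no linearization of the empirical potentials, no random operators and no $V$-statistics of growing order. It also shows that, for samples of sizes $n$ and $m$, all three quantities are linear up to an $L^1$-error of order $1/n+1/m$, uniformly in the marginals.
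\end{abstract}

\section{Introduction}\label{sec:intro}

Let $P$ and $Q$ be Borel probability measures on a Polish space $\Omega$, and let $c\colon\Omega\times\Omega\to\R$ be bounded and Borel measurable. The entropic optimal transport cost is
\begin{equation}\label{eq:primal}
S(P,Q)=\min_{\gamma\in\Pi(P,Q)}\int c\,d\gamma+\mathrm{KL}(\gamma\mid P\otimes Q),
\end{equation}
where $\Pi(P,Q)$ is the set of couplings and $\mathrm{KL}$ is the relative entropy. Its unique minimizer $\pi$ is the entropic optimal transport plan. Any other positive weight on the entropy can be absorbed by rescaling $c$.

In statistics one observes two independent i.i.d.\ samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$ and solves \eqref{eq:primal} for their empirical measures $P_n$ and $Q_m$, usually by Sinkhorn's algorithm \citep{Cuturi}. We call the resulting plan $\hat\pi$. Inference rests on the following result, which for $\lambda\in(0,1)$ is Theorem~1.1 of \citet{GH}.

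\begin{Theorem}\label{thm:main}
Let $c$ and $\eta$ be bounded Borel functions on $\Omega\times\Omega$ and let $x_0\in\Omega$. Suppose that $n,m\to\infty$ and $m/(n+m)\to\lambda\in[0,1]$.
\begin{enumerate}
\item With $(f,g)$ a solution of the dual problem \eqref{eq:dual},
\[
\sqrt{\frac{nm}{n+m}}\,\big(S(P_n,Q_m)-S(P,Q)\big)\convW
\cN\big(0,\lambda\Var_P[f]+(1-\lambda)\Var_Q[g]\big).
\]
\item With $\sigma_\lambda^2(\eta)$ as in \eqref{eq:varplan},
\[
\sqrt{\frac{nm}{n+m}}\,\Big(\int\eta\,d\hat\pi-\int\eta\,d\pi\Big)\convW
\cN\big(0,\sigma^2_\lambda(\eta)\big).
\]
\item With the conditional expectations \eqref{eq:conddef} and $\sigma_\lambda^2(\eta,x_0)$ as in \eqref{eq:varcond},
\[
\sqrt{\frac{nm}{n+m}}\,\big(\E_{\hat\pi}[\eta\mid X=x_0]-\E_{\pi}[\eta\mid X=x_0]\big)\convW
\cN\big(0,\sigma^2_\lambda(\eta,x_0)\big).
\]
\end{enumerate}
\end{Theorem}

The purpose of this paper is to prove Theorem~\ref{thm:main} by elementary means. We quote only the existence and duality theorem that defines the objects in the statement (Proposition~\ref{prop:structure}) and the classical central limit theorem.

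The idea is the following. For an additive test function $a(x)+b(y)$, the second assertion is immediate, because the marginals of $\hat\pi$ are exactly $P_n$ and $Q_m$. After subtracting a suitable additive function, which does not depend on the data, we may thus assume that both conditional expectations of $\eta$ under $\pi$ vanish. Then
\[
\int\eta\,d\hat\pi=\frac1{nm}\sum_{i,j}k(X_i,Y_j)\,e^{h(X_i,Y_j)},
\]
where the fixed kernel $k$ integrates to zero in each variable and $h$ is the error in the potentials. The function $h$ depends on the data in a complicated way, but it is additive. In the expansion $e^h=1+h+O(h^2)$, the linear term therefore involves only the row and column means of the matrix $(k(X_i,Y_j))$. When $n=m$, these means and $h$ are of order $n^{-1/2}$, and each of the three terms contributes $O_p(1/n)$. So we need the size of $h$, but not its first-order behavior.

\subsection{Summary of applications}

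The proof bounds the expected remainder by a multiple of $1/n+1/m$ for all $n$ and $m$, whereas \citet{GH} state a remainder $o_p(\sqrt{1/n+1/m})$ for comparable sample sizes. In Section~\ref{sec:applications} we deduce joint limits, a bias bound and a rate of normal approximation. That section is not needed for Theorem~\ref{thm:main}.

\subsection{Related works}

Weak limits in entropic optimal transport were obtained on finite spaces by \citet{BCP} and \citet{KTM}, and on countable spaces by \citet{HKM}. For smooth costs on Euclidean space the potentials lie in a Donsker class. This underlies the limits for the cost in \citet{MNW} and \citet{BGLN}, and those for potentials and plans in \citet{GLN} and \citet{GKRS}.

\citet{GH} removed all regularity assumptions on bounded costs. They linearize the optimality conditions in empirical $L^2$-norms, using rates due to \citet{RS}, and replace the inverse of the random derivative by a Neumann series of growing length. This leads to $V$-statistics of growing order, which they compare first with $U$-statistics and then with H\'ajek projections. A separate expansion treats the conditional expectation.

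Two ingredients of our proof come from earlier work. The first is the bound on the size of $h$, which is due to \citet{RS}. Step~2 of Section~\ref{sec:key} is a short form of their strong concavity argument, which also goes most of the way to the first assertion of Theorem~\ref{thm:main}. The second is the subtraction of an additive function from $\eta$. It appears in \citet[equations (14) and (15)]{HLP}, who study a different estimator, a Gibbs mixture of permutations, and control the remainder by a chaos expansion. What we add is the observation that, for the plug-in plan, the first ingredient already bounds the remainder left by the second, together with the exact reduction \eqref{eq:ratio} of the third assertion to the second. Both ingredients are proved in full below.

Among later works, \citet{GEN} treat other divergences, and \citet{GNS} derive a central limit theorem for general regularized costs from the Efron--Stein inequality. \citet{AMR} use Hadamard differentiability to obtain limits for the entropic plan that are uniform in $\eta$. These limit theorems require $c$ to be at least continuous. We know of no earlier proof of the whole of Theorem~\ref{thm:main} other than the original one; see \citet{survey} for a survey.

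\subsection{Notation}

All functions are Borel measurable, and $\|\cdot\|_\infty$ is the supremum over all points. We write $\mu\phi=\int\phi\,d\mu$, and $L^2_0(\mu)$ is the space of $\phi\in L^2(\mu)$ with $\mu\phi=0$. Functions of the form $(a\oplus b)(x,y)=a(x)+b(y)$ are called \emph{additive}. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of $L^2(P_n\otimes Q_m)$. We set
\[
\tau=\frac1n+\frac1m=\frac{n+m}{nm},\qquad L=e^{4\|c\|_\infty},\qquad
\ell(a,b)=(P_n-P)a+(Q_m-Q)b .
\]
The constant $K$ depends only on $\|c\|_\infty$ and may change at each occurrence.

\section{Preliminaries}\label{sec:prelim}

We start with the standard description of the optimizers; see \citet{DMG} and \citet[Theorems 4.2 and 4.7]{Nutz}.

\begin{Proposition}\label{prop:structure}
For any Borel probability measures $P,Q$ on $\Omega$ there are bounded functions $f,g$, unique up to the shifts $(f+t,g-t)$ with $t\in\R$, such that $\xi=e^{f\oplus g-c}$ satisfies
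\begin{equation}\label{eq:marginals}
\int\xi(x,y)\,dQ(y)=1\quad\text{for all }x,\qquad
\int\xi(x,y)\,dP(x)=1\quad\text{for all }y.
\end{equation}
Moreover, $d\pi=\xi\,d(P\otimes Q)$ and $S(P,Q)=Pf+Qg$. Up to null sets, these pairs are the solutions of the dual problem
\begin{equation}\label{eq:dual}
\sup_{f,g\ \mathrm{bounded}}\ Pf+Qg-\int e^{f\oplus g-c}\,d(P\otimes Q)+1 .
\end{equation}
\end{Proposition}

The equations \eqref{eq:marginals} are often stated almost everywhere. Solving them for $f(x)$ and $g(y)$ gives the versions used here. We write $\hat f,\hat g,\hat\xi$ for the corresponding objects for $(P_n,Q_m)$. As in \citet{GH}, the conditional expectations are defined at every $x_0\in\Omega$ by
\begin{equation}\label{eq:conddef}
\begin{aligned}
\E_\pi[\eta\mid X=x_0]&=\int\eta(x_0,y)\,\xi(x_0,y)\,dQ(y),\\
\E_{\hat\pi}[\eta\mid X=x_0]&=\int\eta(x_0,y)\,\hat\xi(x_0,y)\,dQ_m(y).
\end{aligned}
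\end{equation}
The two lemmas of this section are deterministic and are proved in Appendix~\ref{app:prelim}.

\begin{Lemma}\label{lem:bounds}
The functions $\xi$ and $\hat\xi$ take values in $[L^{-1},L]$.
\end{Lemma}

By uniqueness and compactness, the matrix $(\hat\xi(X_i,Y_j))$ depends continuously on the matrix $(c(X_i,Y_j))$, so the statistics below are measurable.

The asymptotic variances involve the conditional expectation operators of $\pi$,
\[
(\AP a)(y)=\int a(x)\xi(x,y)\,dP(x),\qquad (\AQ b)(x)=\int b(y)\xi(x,y)\,dQ(y),
\]
and the conditional means of a bounded function $\eta$,
\[
\eta_1(x)=\int\eta(x,y)\xi(x,y)\,dQ(y),\qquad \eta_2(y)=\int\eta(x,y)\xi(x,y)\,dP(x).
\]
As in the theory of $U$-statistics, we call a bounded, nonrandom function $k$ on $\Omega\times\Omega$ \emph{degenerate} if
\[
\int k(x,y)\,dQ(y)=0\quad\text{for all }x,\qquad \int k(x,y)\,dP(x)=0\quad\text{for all }y .
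\]
For example, \eqref{eq:marginals} says that $1-\xi$ is degenerate.

\begin{Lemma}\label{lem:split}
The operators $I-\AQ\AP$ on $L^2_0(P)$ and $I-\AP\AQ$ on $L_0^2(Q)$ are invertible. For bounded $\eta$, the functions
\begin{equation}\label{eq:ab}
a_\eta=(I-\AQ\AP)^{-1}(\eta_1-\AQ\eta_2),\qquad
b_\eta=(I-\AP\AQ)^{-1}(\eta_2-\AP\eta_1)
\end{equation}
have versions bounded by $2L\|\eta\|_\infty$ for which
$k_\eta=(\eta-\pi\eta-a_\eta\oplus b_\eta)\,\xi$
is degenerate.
\end{Lemma}

\section{Weak Limits}\label{sec:limits}

The results of this section hold for all $n,m\ge1$ and all bounded $\eta$. We state one estimate for the potentials and then the three expansions that follow from it.

\subsection{The potentials}

Consider the additive random function
\[
h=(\hat f-f)\oplus(\hat g-g),\qquad\text{for which}\qquad \hat\xi=\xi e^{h}.
\]
Lemma~\ref{lem:bounds} gives $e^h\le L^2$, and so by Taylor's formula
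\begin{equation}\label{eq:taylor}
|e^h-1-h|\le L^2h^2 .
\end{equation}
The following estimate is proved in Section~\ref{sec:key}.

\begin{Theorem}\label{thm:key}
We have $\E\|h\|^2\le K\tau$, and $\E|\langle k,e^h\rangle|\le K\|k\|_\infty\,\tau$ for every degenerate $k$.
\end{Theorem}

\subsection{The cost}

\begin{Theorem}\label{thm:cost}
We have $\E\big|S(P_n,Q_m)-S(P,Q)-\ell(f,g)\big|\le K\tau$.
\end{Theorem}

\subsection{Expectation under the plan}

\begin{Theorem}\label{thm:plan}
We have $\E\big|(\hat\pi-\pi)\eta-\ell(a_\eta,b_\eta)\big|\le K\|\eta\|_\infty\,\tau$.
\end{Theorem}

The corresponding asymptotic variance is
\begin{equation}\label{eq:varplan}
\sigma^2_\lambda(\eta)=\lambda\Var_P[a_\eta]+(1-\lambda)\Var_Q[b_\eta].
\end{equation}

\subsection{Conditional expectation under the plan}

Fix $x_0\in\Omega$. The function $w(y)=[\eta(x_0,y)-\eta_1(x_0)]\,\xi(x_0,y)$ satisfies $Qw=0$, so we may define
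\[
a_{\eta,x_0}=-(I-\AQ\AP)^{-1}\AQ w,\qquad b_{\eta,x_0}=(I-\AP\AQ)^{-1}w .
\]

\begin{Theorem}\label{thm:cond}
We have
\[
\E\,\Big|\E_{\hat\pi}[\eta\mid X=x_0]-\E_{\pi}[\eta\mid X=x_0]-\ell(a_{\eta,x_0},b_{\eta,x_0})\Big|
\le K\|\eta\|_\infty\,\tau .
\]
\end{Theorem}

The corresponding asymptotic variance is
\begin{equation}\label{eq:varcond}
\sigma^2_\lambda(\eta,x_0)=\lambda\Var_P[a_{\eta,x_0}]+(1-\lambda)\Var_Q[b_{\eta,x_0}].
\end{equation}
Formulas \eqref{eq:varplan} and \eqref{eq:varcond} coincide with (14) and (15) of \citet{GH}. Their conditional expansion is printed with the opposite sign of $a_{\eta,x_0}$, which does not affect the variance.

\subsection{Proofs of the weak limits}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
By Proposition~\ref{prop:structure}, the quantity to be bounded is $P_n(\hat f-f)+Q_m(\hat g-g)=\langle1,h\rangle$. Since $\langle\xi,e^h\rangle=\langle\hat\xi,1\rangle=1$,
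\[
\langle 1,h\rangle=\langle1-\xi,e^h\rangle-\langle1,e^h-1-h\rangle .
\]
Now use \eqref{eq:taylor} and Theorem~\ref{thm:key} with $k=1-\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plan}]
Integrate $\eta-\pi\eta=a_\eta\oplus b_\eta+k_\eta/\xi$ against $\hat\pi$. This measure has marginals $P_n,Q_m$ and density $\xi e^h$ with respect to $P_n\otimes Q_m$. Since $Pa_\eta=Qb_\eta=0$, we get the identity
\begin{equation}\label{eq:exact}
(\hat\pi-\pi)\eta=\ell(a_\eta,b_\eta)+\langle k_\eta,e^h\rangle .
\end{equation}
By Lemmas~\ref{lem:bounds} and~\ref{lem:split}, $k_\eta$ is degenerate and $\|k_\eta\|_\infty\le K\|\eta\|_\infty$. Theorem~\ref{thm:key} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Let $\theta$ and $\hat\theta$ be the two quantities in \eqref{eq:conddef}, and consider the nonrandom test functions
\[
\rho(x,y)=\frac{\xi(x_0,y)}{\xi(x,y)},\qquad
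\varphi(x,y)=[\eta(x_0,y)-\theta]\,\rho(x,y)=\frac{w(y)}{\xi(x,y)} .
\]
They satisfy $L^{-2}\le\rho\le L^2$, $\|\varphi\|_\infty\le2L^2\|\eta\|_\infty$, $\pi\rho=1$ and $\pi\varphi=0$. Further, $\varphi_1=0$ and $\varphi_2=w$, so $(a_\varphi,b_\varphi)=(a_{\eta,x_0},b_{\eta,x_0})$. With $u=\hat f-f$, the variables separate in
\[
\rho(x,y)\,\hat\xi(x,y)=\xi(x_0,y)\,e^{h(x,y)}=e^{u(x)-u(x_0)}\,\hat\xi(x_0,y).
\]
Hence $\hat\pi\rho=P_ne^{u-u(x_0)}$ and $\hat\pi\varphi=(\hat\theta-\theta)\,P_ne^{u-u(x_0)}$, that is,
\begin{equation}\label{eq:ratio}
\hat\theta-\theta=\frac{\hat\pi\varphi}{\hat\pi\rho}
=(\hat\pi-\pi)\varphi-\frac{(\hat\pi-\pi)\varphi\cdot(\hat\pi-\pi)\rho}{\hat\pi\rho}.
\end{equation}
Theorem~\ref{thm:plan} expands the first term on the right. For the second, apply \eqref{eq:exact} to $\psi\in\{\varphi,\rho\}$. As $|\langle k_\psi,e^h\rangle|\le K\|\psi\|_\infty$,
\[
\E\big[((\hat\pi-\pi)\psi)^2\big]
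\le2\,\E\big[\ell(a_\psi,b_\psi)^2\big]+K\|\psi\|_\infty\,\E|\langle k_\psi,e^h\rangle|
\le K\|\psi\|_\infty^2\,\tau .
\]
By the Cauchy--Schwarz inequality and $\hat\pi\rho\ge L^{-2}$, the last term of \eqref{eq:ratio} therefore has expected absolute value at most $K\|\eta\|_\infty\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For bounded $a$ and $b$, the classical central limit theorem and the independence of the samples show that
\[
\tau^{-1/2}\ell(a,b)=\sqrt{\frac m{n+m}}\,\sqrt n\,(P_n-P)a+\sqrt{\frac n{n+m}}\,\sqrt m\,(Q_m-Q)b
\]
converges weakly to $\cN(0,\lambda\Var_P[a]+(1-\lambda)\Var_Q[b])$. The remainders in Theorems~\ref{thm:cost}--\ref{thm:cond}, multiplied by $\tau^{-1/2}$, tend to zero in $L^1$. Slutsky's lemma gives all three assertions.
\end{proof}

\section{Applications}\label{sec:applications}

Let $T$ be one of the three estimation errors in Theorem~\ref{thm:main}, before scaling, and let $\ell(a,b)$ be its linear term from Section~\ref{sec:limits}. By the multivariate central limit theorem, any finitely many such errors, multiplied by $\tau^{-1/2}$, converge jointly to a centered Gaussian vector with covariances $\lambda\Cov_P(a,a')+(1-\lambda)\Cov_Q(b,b')$. This covers several examples considered by \citet{GH}: the Sinkhorn cost ($\eta=c$), colocalization curves at finitely many levels ($\eta=\mathbf 1\{c\le t\}$), and the entropic map at finitely many points of a compact set $\Omega\subset\R^d$ ($\eta(x,y)=y_i$).

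The expansions also yield finite-sample bounds that are uniform in $P$, $Q$ and $x_0$. We write $W_1$ for the Wasserstein distance of order one between laws on $\R$.

\begin{Corollary}
Let $\|\eta\|_\infty\le1$ and $s^2=\frac m{n+m}\Var_P[a]+\frac n{n+m}\Var_Q[b]$. Then
\[
|\E T|\le K\tau,\qquad W_1\big(\mathrm{Law}(\tau^{-1/2}T),\cN(0,s^2)\big)\le K\sqrt\tau .
\]
\end{Corollary}

\begin{proof}
We have $\E|T-\ell(a,b)|\le K\tau$ and $\E\,\ell(a,b)=0$. This proves the first bound and allows us to replace $T$ by $\ell(a,b)$ in the second, where we may assume $s>0$. The oscillations of $a$ and $b$ are at most $K$, by \eqref{eq:marginals} for the cost and by Lemma~\ref{lem:split} otherwise. Thus $\tau^{-1/2}\ell(a,b)$ is a sum of independent centered variables $Z_i$ with $|Z_i|\le K\sqrt\tau$ and total variance $s^2$. The law of any such sum is within $W_1$-distance $s^{-2}\sum_i\E|Z_i|^3$ of $\cN(0,s^2)$ \citep{Goldstein}, and this is at most $K\sqrt\tau$.
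\end{proof}

\section{Proof of the Estimate for Empirical Potentials}\label{sec:key}

We prove Theorem~\ref{thm:key} in three steps, using only Proposition~\ref{prop:structure} and Lemma~\ref{lem:bounds}. The first step shows that a degenerate function is nearly orthogonal, on the sample, to all additive functions at once. The second applies this to $1-\xi$ and the third to $k$.

\subsection*{Step 1 -- Row and column means}

Let $k$ be degenerate and put
\[
r_i=\frac1m\sum_{j=1}^mk(X_i,Y_j),\qquad s_j=\frac1n\sum_{i=1}^nk(X_i,Y_j),\qquad
D(k)=\Big(\frac1n\sum_{i=1}^nr_i^2+\frac1m\sum_{j=1}^ms_j^2\Big)^{1/2}.
\]
If $(i,j)\ne(i',j')$, then $\E[k(X_i,Y_j)k(X_{i'},Y_{j'})]=0$: integrate first over $X_i$ if $i\ne i'$, and over $Y_j$ otherwise. An average of $N$ of these variables with distinct index pairs thus has second moment at most $\|k\|_\infty^2/N$. Consequently,
\begin{equation}\label{eq:moments}
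\E\big[D(k)^2\big]\le\|k\|_\infty^2\,\tau,\qquad
\E|\langle k,1\rangle|\le\frac{\|k\|_\infty}{\sqrt{nm}}\le\|k\|_\infty\,\tau .
\end{equation}
Write $h=u\oplus v$, moving a constant between $u$ and $v$ so that $Q_mv=0$. Then $\|h\|^2=P_nu^2+Q_mv^2$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:orth}
|\langle k,h\rangle|=\Big|\frac1n\sum_{i=1}^nr_i\,u(X_i)+\frac1m\sum_{j=1}^ms_j\,v(Y_j)\Big|\le D(k)\,\|h\| .
\end{equation}
This holds for every realization of the samples, so the dependence of $h$ on the data plays no role.

\subsection*{Step 2 -- Size of the error in the potentials}

The measures $\hat\pi$ and $P_n\otimes Q_m$ have the same marginals and $h$ is additive, so $\langle\hat\xi,h\rangle=\langle1,h\rangle$. Since $h=\log\hat\xi-\log\xi$, the mean value theorem and Lemma~\ref{lem:bounds} give $(\hat\xi-\xi)h\ge L^{-1}h^2$ pointwise. Applying \eqref{eq:orth} to the degenerate function $1-\xi$, we obtain
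\[
L^{-1}\|h\|^2\le\langle\hat\xi-\xi,h\rangle=\langle1-\xi,h\rangle\le D(1-\xi)\,\|h\| .
\]
Thus $\|h\|\le L\,D(1-\xi)$. As $\|1-\xi\|_\infty\le L$, \eqref{eq:moments} yields $\E\|h\|^2\le L^4\tau$.

\subsection*{Step 3 -- Expansion of the exponential}

By \eqref{eq:taylor} and \eqref{eq:orth},
\[
|\langle k,e^h\rangle|\le|\langle k,1\rangle|+D(k)\,\|h\|+L^2\|k\|_\infty\|h\|^2 .
\]
Take expectations, using the Cauchy--Schwarz inequality for the middle term. By \eqref{eq:moments} and Step~2,
\[
\E|\langle k,e^h\rangle|\le(1+L^2+L^6)\,\|k\|_\infty\,\tau .
\]
This proves Theorem~\ref{thm:key}.\qed

\appendix
\section{Proofs for Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
The potentials cancel in the ratio of $\xi(x,y)\xi(x',y')$ to $\xi(x,y')\xi(x',y)$, leaving four values of $c$ in the exponent. Hence
\[
L^{-1}\xi(x,y')\xi(x',y)\le\xi(x,y)\xi(x',y')\le L\,\xi(x,y')\xi(x',y).
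\]
Integrating over $(x',y')$ against $P\otimes Q$ and using \eqref{eq:marginals} gives $L^{-1}\le\xi(x,y)\le L$. The same argument applies to $(P_n,Q_m)$.
\end{proof}

The next proof combines Doeblin's classical contraction argument with the alternating series for the projection onto a sum of two subspaces \citep[cf.][Appendix A.4]{BKRW}.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
The kernel $\xi-L^{-1}$ is nonnegative and integrates to $\delta=1-L^{-1}<1$ in each variable. If $a\in L_0^2(P)$, then $Q(\AP a)=Pa=0$ and
\[
(\AP a)(y)=\int a(x)\,\big(\xi(x,y)-L^{-1}\big)\,dP(x).
\]
Hence $\|\AP a\|_\infty\le\delta\|a\|_\infty$ and, by the Cauchy--Schwarz inequality and Fubini's theorem, $\|\AP a\|_{L^2(Q)}\le\delta\|a\|_{L^2(P)}$. The same holds for $\AQ$. So both inverses exist and are given by Neumann series.

Subtracting a constant from $\eta$ changes neither $\eta_1-\AQ\eta_2$ nor $\eta_2-\AP\eta_1$ nor $\eta-\pi\eta$. We may therefore assume $\pi\eta=0$, which at most doubles $\|\eta\|_\infty$. Then $P\eta_1=Q\eta_2=0$, and the Neumann series for \eqref{eq:ab} read
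\begin{align*}
a_\eta&=\eta_1-\AQ\eta_2+\AQ\AP\eta_1-\AQ\AP\AQ\eta_2+\cdots,\\
b_\eta&=\eta_2-\AP\eta_1+\AP\AQ\eta_2-\AP\AQ\AP\eta_1+\cdots .
\end{align*}
Both converge uniformly on $\Omega$ and are bounded by $\sum_{j\ge0}\delta^j\|\eta\|_\infty=L\|\eta\|_\infty$. Comparing terms gives
\[
a_\eta+\AQ b_\eta=\eta_1,\qquad \AP a_\eta+b_\eta=\eta_2
\]
at every point. By \eqref{eq:marginals}, these two equations say that $(\eta-a_\eta\oplus b_\eta)\xi$ is degenerate.
\end{proof}

\end{document}
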